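# Solvability Sets and Value Curves of Regularized Constrained Stackelberg Problems

Claude

*Autonomous unpublished manuscript*

We compare two regularizations of a pessimistic two-level problem, in which the follower may play any $\varepsilon$-solution, or any strict $\varepsilon$-solution, of his problem. The strategy sets are fixed compact metric spaces and the data are continuous. First, for problems that remain feasible for $0<\varepsilon<1$, we determine which pairs can occur on $(0,1)$ as the value curve of the first regularization and the set of tolerances for which it has a solution. Every such pair occurs with $C^\infty$ data and a quasiconvex follower, and the set can be any analytic (Suslin) subset of $(0,1)$. Second, we take boxes in $\mathbb R^n$ and $\mathbb R^m$, data of class $C^k$, and a leader's constraint that is absent or satisfies a condition of Mangasarian–Fromovitz type. If $k<(n+1)m$, the tolerances in $(0,1)$ at which the two regularized values differ can form any countable set. If $k\ge(n+1)m$, they lie in a compact set of measure zero.

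## 1. Introduction

Let $X$ and $Y$ be compact metric spaces, and let $f_1,f_2,g_1$ be continuous functions on $X\times Y$. The constrained Stackelberg problem of Aboussoror and Loridan [1], written without an explicit constraint for the follower, is

$$(S):\qquad \operatorname*{Inf}_{x\in K}\ \sup_{y\in M_2(x)}f_1(x,y),$$

where $M_2(x)$ is the set of minimizers of $f_2(x,\cdot)$ on $Y$ and

$$K=\{x\in X:u(x)\le0\},\qquad u(x)=\sup_{y\in M_2(x)}g_1(x,y).$$

Extending work of Loridan and Morgan [12, 13], the paper [1] replaces $M_2(x)$, in both the objective and the constraint, by the set of $\varepsilon$-solutions or of strict $\varepsilon$-solutions of the follower. This gives two problems $(S_\varepsilon)$ and $(\tilde S_\varepsilon)$, with values $v_1(\varepsilon)\ge\tilde v_1(\varepsilon)$. When feasible, the second always has a solution, and the first has one if $Y$ is convex and $f_2(x,\cdot)$ is strictly quasiconvex. Both values converge to that of $(S)$ under the following assumption of [1]:

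$(L_2)$ Every $x$ with $u(x)=0$ is a limit of points at which $u<0$.

Under the convexity assumptions of [1], the two regularizations coincide for continuous data. We ask how far apart they can be otherwise. For which tolerances does $(S_\varepsilon)$ have a solution, and for which is the inequality between the two values strict?

Regularizations of this kind have since been studied in [3, 11, 17]. The closest results we know are those of Gan, Han, Wu and Xu [7] on finite games. They show by example that the nonstrict problem may have no solution. They also prove that the strict value is Lipschitz for small tolerances under a nondegeneracy condition, and that it may be discontinuous for larger ones. Bolte, Le, Pauwels and Vaiter [5] use zero sets of smooth functions to produce very irregular two-level objectives as functions of $x$, and we borrow that device.

In the positive direction, Bolte, Hochart and Pauwels [4] show that semialgebraic programs have finitely many singular diagonal perturbations. Barbet, Dambrine, Daniilidis and Rifford [2] prove a Sard theorem for minima of smooth families over a fixed compact manifold. Such minima are locally Lipschitz, whereas the marginal functions of $(S_\varepsilon)$ can be discontinuous.

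We obtain two results.

* Under $(L_2)$, smoothness and quasiconvexity impose no restriction on the value curve and the solvability set in $(0,1)$ beyond the elementary ones valid for all continuous data (Propositions 2.1.1 and 2.3.1). In particular, deleting the word "strictly" from the existence result of [1] can destroy existence for every $\varepsilon\in(0,1)$.
* On boxes, under a first order qualification $(Q)$ of the leader's constraint, the two values can differ on a set of tolerances dense in an interval if and only if the smoothness $k$ is less than $(n+1)m$ (Proposition 3.1.1).

Section 2 contains the notations and the first result. Section 3 proves the second, by a Sard type argument above the threshold and by a game with explicitly computed values below it.

## 2. The ε-Regularized Problem: Tolerances with a Solution

### 2.1. *Notations and Definitions*

Put $v_2(x)=\min_Yf_2(x,\cdot)$ and $h(x,y)=f_2(x,y)-v_2(x)$. The function $h$ is continuous. For $\varepsilon>0$, let

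$$M_2(x,\varepsilon)=\{y:h(x,y)\le\varepsilon\},\qquad K_\varepsilon=\Big\{x:\sup_{y\in M_2(x,\varepsilon)}g_1(x,y)\le0\Big\},$$

$$w_1(x,\varepsilon)=\sup_{y\in M_2(x,\varepsilon)}f_1(x,y),\qquad v_1(\varepsilon)=\inf_{x\in K_\varepsilon}w_1(x,\varepsilon),$$

with $\inf\emptyset=+\infty$. The last minimization is $(S_\varepsilon)$. Using $\tilde M_2(x,\varepsilon)=\{y:h(x,y)<\varepsilon\}$ instead defines $\tilde K_\varepsilon$, $\tilde v_1(\varepsilon)$ and $(\tilde S_\varepsilon)$. The inclusions between these sets give

$$\tilde v_1(\varepsilon)\le v_1(\varepsilon)\le\tilde v_1(\varepsilon')\qquad\text{for }\varepsilon<\varepsilon'.\tag{1}$$

**Definition 2.1.1.** The *solvability set* $\mathcal S$ consists of the $\varepsilon>0$ for which $(S_\varepsilon)$ has a solution. The *disagreement set* is $\mathcal D=\{\varepsilon>0:\tilde v_1(\varepsilon)<v_1(\varepsilon)\}$.

We use the following standard facts. Projections of Borel sets in Polish spaces are analytic, and every analytic subset of $(0,1)$ is the projection of a $G_\delta$ subset of $(0,1)\times[0,1]$ (see [10, §14]). Every closed subset of $\mathbb R^d$ is the zero set of a nonnegative $C^\infty$ function.

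Throughout, $\sigma$ is a $C^\infty$ function equal to $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and equal to $1$ on $[1,+\infty)$. "Null" means of Lebesgue measure zero.

**Proposition 2.1.1.** *For continuous data on compact metric spaces:*

(i) *$v_1$ is nondecreasing and $\tilde v_1(\varepsilon)=v_1(\varepsilon-)$. Hence $\mathcal D$ is countable.*

(ii) *If $v_1(\varepsilon)=v_1(\varepsilon')<+\infty$ for some $\varepsilon'>\varepsilon$, then $\varepsilon\in\mathcal S$.*

(iii) *$\mathcal S$ is analytic.*

*Proof.* (i) By (1), $v_1$ is nondecreasing and $v_1(\varepsilon-)\le\tilde v_1(\varepsilon)$. Suppose that $v_1(\varepsilon-)$ is finite. Choose $\varepsilon_j\uparrow\varepsilon$ and $x_j\in K_{\varepsilon_j}$ with $w_1(x_j,\varepsilon_j)\le v_1(\varepsilon-)+1/j$. We may assume that $x_j\to x$. Each $y\in\tilde M_2(x,\varepsilon)$ belongs to $M_2(x_j,\varepsilon_j)$ for large $j$, so $g_1(x,y)\le0$ and $f_1(x,y)\le v_1(\varepsilon-)$. This proves the equality and shows that $x$ solves $(\tilde S_\varepsilon)$.

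(ii) A solution $x$ of $(\tilde S_{\varepsilon'})$ lies in $K_\varepsilon$ and satisfies $w_1(x,\varepsilon)\le\tilde v_1(\varepsilon')\le v_1(\varepsilon')=v_1(\varepsilon)$.

(iii) The maxima of $f_1(x,\cdot)$ and $g_1(x,\cdot)$ over $M_2(x,\varepsilon)$ are upper semicontinuous in $(x,\varepsilon)$, and $v_1$ is monotone. Thus $\{(x,\varepsilon):x\in K_\varepsilon,\ w_1(x,\varepsilon)=v_1(\varepsilon)\}$ is Borel. Its projection is $\mathcal S$. ∎

### 2.2. *Properties for the Lower Level Problems*

Let $Y=[0,2]$, and let $X\subset\mathbb R^3$ be a box with coordinates $x=(a,s,t)$, where $a$ ranges over $[0,1]$. We write $M_2(x,0)=M_2(x)$.

**Lemma 2.2.1.** *For every $G_\delta$ set $G\subset X$ there is a $C^\infty$ function $f_2$, nondecreasing in $y$, such that:*

(i) *$M_2(x)=\{0\}$ when $a>0$;*

(ii) *for $\varepsilon\ge0$, we have $M_2(x,\varepsilon)\subset[0,1]$ if and only if either $a>\varepsilon$, or $a=\varepsilon$ and $x\in G$.*

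*Proof.* Write $X\setminus G$ as an increasing union of closed sets $F_j$, $j\ge1$. Let $p_j\ge0$ be a $C^\infty$ function with zero set $F_j$. Put

$$f_2(x,y)=a\,\sigma(y)+\sum_{j\ge1}\lambda_j\,p_j(x)\,\sigma(y-1-1/j),$$

with $\lambda_j>0$ so small that the series converges with all its derivatives on compact sets. Then $v_2=0$, $f_2(x,1)=a$, and (i) holds.

Monotonicity and continuity give (ii) when $a\ne\varepsilon$. If $x\in G$, the series is positive for every $y>1$. If $x\in F_j$, it vanishes for $y\le1+1/j$. This settles the case $a=\varepsilon$. ∎

### 2.3. *Properties for the Upper Level Problems*

If $K_\varepsilon\neq\emptyset$ for $0<\varepsilon<1$, then $v_1$ is bounded on $(0,1)$. The next result is therefore a full converse to Proposition 2.1.1 on this interval.

**Proposition 2.3.1.** *Let $V:(0,1)\to\mathbb R$ be bounded and nondecreasing. Let $A\subset(0,1)$ be an analytic set containing every $\varepsilon$ such that $V(\varepsilon)=V(\varepsilon')$ for some $\varepsilon'>\varepsilon$. Then there is a problem with $X$ a box in $\mathbb R^3$, $Y=[0,2]$, $f_1$ linear, $f_2$ and $g_1$ of class $C^\infty$, and $f_2(x,\cdot)$ nondecreasing, which satisfies $(L_2)$ and*

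$$v_1=V\ \text{ on }(0,1),\qquad \mathcal S\cap(0,1)=A.$$

*Proof.* With the convention $V(0-)=V(0+)$, put

$$X=[0,1]\times[-1,1]\times[V(0+),V(1-)+1],\qquad Z=\{x\in X:t\ge V(a-)\}.$$

The set $Z$ is closed. Subtracting nonnegative smooth functions with zero sets $Z$ and $\overline{X\setminus Z}$, we get a $C^\infty$ function $\gamma$ such that $Z=\{x\in X:\gamma(x)\le0\}$ and $\gamma<0$ on the interior of $Z$ relative to $X$.

Let $G_0\subset(0,1)\times[0,1]$ be a $G_\delta$ set with projection $A$, and let $d_1,d_2,\dots$ be the discontinuities of $V$, if any. Define

$$G=\{x\in X:(a,s)\in G_0,\ t\ge V(a)\}\ \cup\ \bigcup_j\{x\in X:a=d_j,\ s=-1/j,\ t>V(d_j)\}.$$

The set $\{(a,t):t<V(a)\}$ is the union of the open set $\{t<V(a-)\}$ and countably many intervals, so it is $F_\sigma$. Hence the first part of $G$ is $G_\delta$. The second part is locally closed, since the numbers $-1/j$ form a discrete set. Thus $G$ is a $G_\delta$ subset of $Z\cap\{a>0\}$.

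Take $f_2$ from Lemma 2.2.1 and set

$$f_1(x,y)=t,\qquad g_1(x,y)=\gamma(x)(1-\sigma(y))+\sigma(y-1).$$

We have $g_1(x,0)=\gamma(x)$, and $g_1>0$ for $y>1$. Since $0\in M_2(x,\varepsilon)$, a point $x$ is feasible exactly when $x\in Z$ and $M_2(x,\varepsilon)\subset[0,1]$. For $0<\varepsilon<1$, this gives

$$K_\varepsilon=\{x\in Z:a>\varepsilon\}\cup\{x\in G:a=\varepsilon\}.$$

On this set $t\ge V(\varepsilon)$. The infimum of $t$ over its first part is $V(\varepsilon+)$. If $\varepsilon=d_j$, the second part contains points with $t$ arbitrarily close to $V(\varepsilon)$. Hence $v_1(\varepsilon)=V(\varepsilon)$.

The infimum is attained in the second part exactly when $\varepsilon\in A$. If it is attained in the first part, then $V(a-)=V(\varepsilon)$ for some $a>\varepsilon$, and $\varepsilon\in A$ by hypothesis.

It remains to check $(L_2)$. If $a=0$, then $x\notin G$, so $u(x)>0$. If $a>0$, then $u(x)=\gamma(x)$. Suppose that $u(x)=0$. Then $a>0$ and $x$ is a boundary point of $Z$ in $X$, so $V(a-)\le t\le V(1-)$. For small $\delta>0$, the point $(a-\delta,s,t+\delta)$ is interior to $Z$ in $X$, and $u<0$ there. ∎

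*Remark 2.3.1.* These problems satisfy the assumptions $(F_1)$–$(F_5)$, $(F_7)$, $(L_1)$, $(L_2)$ and (D) of [1], with $g_2\equiv0$. Only $(F_6)$ is weakened, from strict quasiconvexity to quasiconvexity. With $V(\varepsilon)=\varepsilon$, the set $A$ may be any analytic subset of $(0,1)$, for example the empty set, the irrationals, or a set that is not Borel. The two regularized values then agree throughout $(0,1)$.

## 3. The Strict ε-Regularized Problem: Tolerances with a Different Value

### 3.1. *Assumptions and Statement of the Result*

By Proposition 2.3.1, $(L_2)$ allows $\mathcal D\cap(0,1)$ to be any countable set, even for $C^\infty$ data. That construction uses a degenerate constraint, which we now exclude.

A point $y\in Y$ is *stationary* for a function $\psi$ if $\nabla\psi(y)\cdot(y'-y)\ge0$ for all $y'\in Y$. For integers $n,m,k\ge1$, consider the assumptions:

$(C_k)$ $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact boxes, $f_2$ and $g_1$ are $C^k$ near $X\times Y$, and $f_1$ is continuous.

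$(Q)$ For each $x\in X$ there is $\hat x\in X$ such that $\nabla_xg_1(x,y)\cdot(\hat x-x)<0$ whenever $g_1(x,y)=0$ and $y$ is stationary for $-g_1(x,\cdot)$.

Both $(Q)$ and $(L_2)$ hold trivially when the leader has no constraint, that is, when $g_1\equiv-1$.

**Proposition 3.1.1.** (i) *Suppose that $k\ge(n+1)m$ and that $(C_k)$ and $(Q)$ hold. There is a compact null set $E$, independent of $f_1$, such that near each $\varepsilon>0$ outside $E$ the functions $v_1$ and $\tilde v_1$ coincide and are either identically $+\infty$ or finite and continuous. In the finite case they are Lipschitz there if $f_1$ is Lipschitz.*

(ii) *Suppose that $k<(n+1)m$. For every countable $D\subset(0,1)$ there is a problem satisfying $(C_k)$, with $g_1\equiv-1$ and $f_1\in C^k$, such that $\mathcal D\cap(0,1)=D$.*

(iii) *Suppose that $k<(n+1)m$. Every bounded, nondecreasing, right continuous function on $(0,1)$ is the restriction of $v_1$ for a problem satisfying $(C_k)$ with $g_1\equiv-1$. Here $f_1$ is only required to be continuous.*

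*Remark 3.1.1.* Changing $f_2$ uniformly by at most $\delta<\varepsilon/2$ leaves the value of $(S_\varepsilon)$ between $v_1(\varepsilon-2\delta)$ and $v_1(\varepsilon+2\delta)$. Multiplying $f_2$ by a positive constant rescales $\varepsilon$. Hence the jumps of $v_1$ are exactly the tolerances at which the regularized value is unstable under small errors in the follower's objective.

### 3.2. *Properties above the Threshold*

In this subsection $k\ge(n+1)m$ and $(C_k)$ holds. We use the following theorem of A. P. Morse [14] (see also [15]).

*Every set $A\subset\mathbb R^d$ is a countable union of sets $A_j$ such that, for every $C^k$ function $H$ whose gradient vanishes on $A$ and every $p\in A_j$, we have $H(p')-H(p)=o(|p'-p|^k)$ as $p'\to p$ in $A_j$.*

Its usual consequences take the following form.

**Lemma 3.2.1.** (i) *Let $B\subset\mathbb R^d$ with $d\le k$. If $c:B\to\mathbb R$ satisfies $c(p')-c(p)=o(|p'-p|^k)$ at each $p\in B$, then $c(B)$ is null.*

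(ii) *Let $\Gamma$ be a $C^k$ map whose differential vanishes on a set $A$ covered by countably many $C^1$ submanifolds of dimension at most $k$. Then every real Lipschitz function on $\Gamma(A)$ has null image.*

*Proof.* (i) We may assume that $B$ is bounded. Fix $\eta>0$. Let $B_j$ consist of the $p\in B$ such that $|c(p')-c(p)|\le\eta|p'-p|^k$ for all $p'\in B$ within distance $1/j$. Covering $B$ by $O(\delta^{-d})$ cubes of diameter $\delta<1/j$ shows that $c(B_j)$ has outer measure at most $C\eta$, with $C$ independent of $j$ and $\eta$. The sets $B_j$ increase to $B$, so the same bound holds for $c(B)$.

(ii) Apply Morse's theorem to the components of $\Gamma$, then apply (i) in local parametrizations of the submanifolds. ∎

A *sheet* is a $C^k$ function $\psi(x,\ell,\xi)$ on an open subset of $\mathbb R^n\times\mathbb R\times\mathbb R^{m'}$, with $0\le m'\le m$. Its gradient $\nabla_{(x,\ell)}\psi(x,\ell,\xi)$ is *active at $(x,\ell)$* if $\psi=0$ and $\nabla_\xi\psi=0$ at $(x,\ell,\xi)$. We denote by $T_x$ the direction space of the relatively open face of $X$ containing $x$.

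As in [2], we lift the problem to a space containing several copies of the follower's variable. The lifted dimension can exceed $k$, and the optimality of the follower's reply removes the excess.

**Lemma 3.2.2.** *Fix countably many sheets. Consider the pairs $(x,\ell)$ for which there is $z\in M_2(x)$ such that the linear form $(\nabla_xf_2(x,z),-1)$ agrees on $T_x\times\mathbb R$ with a linear combination of gradients active at $(x,\ell)$. The corresponding numbers $\ell-v_2(x)$ form a null set.*

*Proof.* We may choose the gradients in the combination to be independent on $T_x\times\mathbb R$. By countability, we may fix their sheets $\psi_1,\dots,\psi_r$, the open face $F$ of $X$ containing $x$, and the open face $F'$ of $Y$ containing $z$. With $\nu=\dim F$, we have $1\le r\le\nu+1$.

Let $\Omega$ be the set of points $p=(x,\ell,\xi_1,\dots,\xi_r)$, $x\in F$, at which all $\psi_i(x,\ell,\xi_i)$ vanish and their gradients in $(x,\ell)$ are independent on $T_x\times\mathbb R$. It is a $C^k$ manifold of dimension

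$$d\le\nu+1-r+rm.$$

At the points under consideration $\nabla_{\xi_i}\psi_i=0$, so the $r$ active gradients annihilate the $(x,\ell)$-component of every tangent vector.

*First case: $r=\nu+1$.* Then $d\le(n+1)m\le k$, and the map $p\mapsto(x,\ell)$ has zero differential at these points. Since $\ell-v_2(x)$ is Lipschitz, Lemma 3.2.1(ii) applies in charts of $\Omega$.

*Second case: $r\le\nu$.* Then $d\le nm+1\le k$ and $\dim(\Omega\times F')\le k+1$. The pairs $(p,z)$ under consideration are critical points of

$$H(p,z)=\ell-f_2(x,z)$$

on $\Omega\times F'$, and at these points $H$ equals $c(p):=\ell-v_2(x)$. We work in one of countably many charts.

Suppose that some derivative of $H$ of order between $2$ and $k$ is nonzero at such a point, and take the least such order. A derivative of the preceding order then vanishes at the point and has nonzero gradient there. These points therefore lie on finitely many $C^1$ hypersurfaces, of dimension at most $k$, and Lemma 3.2.1(ii) applies.

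At the remaining points, all derivatives of orders $1,\dots,k$ vanish. We may restrict $p$ to a closed ball in the chart and $z$ to a compact subset of $F'$. For two such points $(p,z)$ and $(p',z')$, the definition of $v_2$ gives $c(p')\ge H(p',z)$. By Taylor's formula,

$$c(p)-c(p')\le H(p,z)-H(p',z)=o(|p-p'|^k)$$

uniformly. The same holds with the two points exchanged. Since $d\le k$, Lemma 3.2.1(i) applies. ∎

Let $\Lambda(x,\varepsilon)$ be the set of $(y,\alpha)\in Y\times[0,1]$ such that

$$\alpha\,(h(x,y)-\varepsilon)=0,\qquad(1-\alpha)\,g_1(x,y)=0,$$

and $y$ is stationary for $\alpha f_2(x,\cdot)-(1-\alpha)g_1(x,\cdot)$. The multifunction $\Lambda$ has closed graph. Given $x$ and $z\in M_2(x)$, put

$$q(y,\alpha)=\alpha\big(\nabla_xf_2(x,y)-\nabla_xf_2(x,z)\big)-(1-\alpha)\nabla_xg_1(x,y).$$

**Definition 3.2.1.** A tolerance $\varepsilon\ge0$ is *regular* if, for all $x\in X$ and $z\in M_2(x)$, there is $\hat x\in X$ with $q(y,\alpha)\cdot(\hat x-x)>0$ for all $(y,\alpha)\in\Lambda(x,\varepsilon)$. We denote by $E$ the set of tolerances that are not regular.

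This is an analogue of the symmetric Mangasarian–Fromovitz condition of [9].

**Lemma 3.2.3.** *Under $(Q)$, the set $E$ is compact and null.*

*Proof.* If $\varepsilon>\max h$, only $\alpha=0$ occurs, and $(Q)$ shows that $\varepsilon$ is regular. So $E$ is bounded.

Let $\varepsilon_j\in E$ tend to $\varepsilon$, with regularity failing at $(x_j,z_j)\to(x,z)$. Then $z\in M_2(x)$. For each $\hat x$, some element of $\Lambda(x_j,\varepsilon_j)$ violates the required inequality, and a cluster point violates it for $(x,z,\varepsilon)$. Thus $E$ is closed.

Now let regularity of $\varepsilon$ fail at $(x,z)$, and put $\ell=v_2(x)+\varepsilon$. The vectors $q(y,\alpha)$ form a nonempty compact set. By the minimax theorem, some convex combination $\bar q=\sum\lambda_iq(y_i,\alpha_i)$ satisfies $\bar q\cdot(\hat x-x)\le0$ for all $\hat x\in X$. Hence $\bar q$ vanishes on $T_x$, and $(Q)$ forces $\bar\alpha=\sum\lambda_i\alpha_i>0$. On $T_x\times\mathbb R$ we obtain

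$$\bar\alpha\,(\nabla_xf_2(x,z),-1)=\sum_i\lambda_i\big(\alpha_i\nabla_xf_2(x,y_i)-(1-\alpha_i)\nabla_xg_1(x,y_i),\,-\alpha_i\big).\tag{2}$$

For each open face of $Y$, write $\nabla'$ for the gradient in $y$ along that face. We take three kinds of sheets, with $y$ in the face:

$$f_2(x,y)-\ell,\qquad g_1(x,y),\qquad f_2(x,y(x,\xi))-\ell.$$

Here $(x,\xi)\mapsto(x,y(x,\xi))$ runs through countably many $C^k$ local parametrizations covering $\{g_1=0,\ \nabla'g_1\ne0\}$, given by the implicit function theorem.

On the face containing $y_i$, stationarity gives $\alpha_i\nabla'f_2=(1-\alpha_i)\nabla'g_1$. If $\alpha_i\in\{0,1\}$ or $\nabla'g_1=0$, the $i$th vector in (2) is a combination of active gradients of the first two kinds. Otherwise, differentiating $g_1(x,y(x,\xi))=0$ shows that it is $\alpha_i$ times an active gradient of the third kind. Lemma 3.2.2 now shows that $E$ is null. ∎

*Remark 3.2.1.* For almost every $t$, the constraint $g_1-t$ satisfies $(Q)$. Indeed, if it does not, the same minimax argument expresses $(0,-1)$ on some $T_x\times\mathbb R$ as a combination of gradients of the sheets $g_1-\ell$ active at $(x,t)$. Apply Lemma 3.2.2 with $f_2\equiv0$.

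**Lemma 3.2.4.** *Let $\varepsilon_0>0$ be regular. There are a constant $C$ and an open interval $I\ni\varepsilon_0$ with the following property. For $\varepsilon<\varepsilon'$ in $I$ and $x\in\tilde K_\varepsilon$, there is $x'\in K_{\varepsilon'}$ such that*

$$|x'-x|\le C(\varepsilon'-\varepsilon),\qquad \operatorname{dist}\big(y,\tilde M_2(x,\varepsilon)\big)\le C(\varepsilon'-\varepsilon)\quad\text{for all }y\in M_2(x',\varepsilon').$$

*Proof.* Otherwise there are $\varepsilon_j<\varepsilon_j'$, both tending to $\varepsilon_0$, and $x_j\in\tilde K_{\varepsilon_j}$ for which the conclusion fails with $C=j$. Put $\delta_j=\varepsilon_j'-\varepsilon_j$ and choose $z_j\in M_2(x_j)$. We may assume that $(x_j,z_j)\to(\bar x,\bar z)$.

By regularity and compactness, there is $e=\rho(\hat x-\bar x)$, with $\rho>0$ and $\hat x\in X$, such that $q\cdot e>1$ on $\Lambda(\bar x,\varepsilon_0)$. For large $j$, the point $x_j'=x_j+\rho\delta_j(\hat x-x_j)$ belongs to $X$ and is within $j\delta_j$ of $x_j$. Along a subsequence, there are therefore $y_j\in M_2(x_j',\varepsilon_j')$, converging to some $\bar y$, such that one of the following holds for all $j$:

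(a) $g_1(x_j',y_j)>0$;

(b) $\operatorname{dist}(y_j,\tilde M_2(x_j,\varepsilon_j))>j\delta_j$.

In both cases $h(\bar x,\bar y)\le\varepsilon_0$, and in case (a) also $g_1(\bar x,\bar y)\ge0$.

The vectors $d=\lambda(\hat y-\bar y)$, with $\lambda\ge0$ and $\hat y\in Y$, form a convex cone. For such a vector, $y_j'=y_j+\lambda\delta_j(\hat y-y_j)$ lies in $Y$ for large $j$. Since $f_2(x_j',y_j)-f_2(x_j',z_j)\le\varepsilon_j+\delta_j$, first order expansion gives

$$h(x_j,y_j')-\varepsilon_j\le\delta_j\big(A(d)+o(1)\big),$$

where

$$A(d)=1-\big(\nabla_xf_2(\bar x,\bar y)-\nabla_xf_2(\bar x,\bar z)\big)\cdot e+\nabla_yf_2(\bar x,\bar y)\cdot d.$$

In case (a) it also gives

$$-g_1(x_j,y_j')\le\delta_j\big(B(d)+o(1)\big),\qquad B(d)=\nabla_xg_1(\bar x,\bar y)\cdot e-\nabla_yg_1(\bar x,\bar y)\cdot d.$$

Call $A$ *binding* if $h(\bar x,\bar y)=\varepsilon_0$. Call $B$ binding if (a) holds and $g_1(\bar x,\bar y)=0$.

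Some $d$ makes all the binding functions negative. If not, the separation theorem gives a convex combination $\alpha A+(1-\alpha)B$ of binding functions that is nonnegative on the cone. Its linear part is then nonnegative on the cone, so $(\bar y,\alpha)\in\Lambda(\bar x,\varepsilon_0)$. But its value at $d=0$ is $\alpha-q(\bar y,\alpha)\cdot e<0$, a contradiction.

For this $d$ and large $j$, we get $y_j'\in\tilde M_2(x_j,\varepsilon_j)$, and in case (a) also $g_1(x_j,y_j')>0$. (For a function that is not binding, the corresponding inequality follows from continuity.) In case (a) this contradicts $x_j\in\tilde K_{\varepsilon_j}$. In case (b) it contradicts $|y_j'-y_j|=O(\delta_j)$. ∎

*Proof of Proposition* 3.1.1(i). Take $E$ from Definition 3.2.1, and let $\varpi$ be the modulus of continuity of $f_1$. Near a positive regular tolerance, (1) and Lemma 3.2.4 give, for $\varepsilon<\varepsilon'$,

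$$\tilde v_1(\varepsilon)\le v_1(\varepsilon)\le\tilde v_1(\varepsilon')\le v_1(\varepsilon')\le\tilde v_1(\varepsilon)+\varpi\big(2C(\varepsilon'-\varepsilon)\big).$$

Together with Lemma 3.2.3, this proves all the assertions. ∎

### 3.3. *Construction for the Lower Level Problems*

From now on $r=n+1$ and $N=rm$. It suffices to construct data of class $C^{N-1}$. We use nested boxes, as in Whitney's example [16], and sums of Cantor sets, as in Grinberg's [8]. Those examples produce critical values. Here we must also control the leader's global optimum.

Let $\eta_j=2^{-j^2}$. For a sequence $\omega=(\omega_j)_{j\ge1}$ of zeros and ones, put

$$c(\omega)=\sum_j\omega_j2^{-j},\qquad J(\omega)=\sum_j\omega_j\eta_j.$$

Both maps are continuous. In the lexicographic order, $c$ is nondecreasing and $J$ is strictly increasing.

For $0<s<1$, let $J^-(s)$ and $J^+(s)$ be the least and greatest values of $J$ on $c^{-1}(s)$. They differ exactly when $s$ is dyadic, and $J^+(s)$ comes from the binary expansion of $s$ that does not end in ones. By monotonicity and compactness,

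$$\lim_{s'\uparrow s}J^+(s')=J^-(s),\qquad\lim_{s'\downarrow s}J^-(s')=J^+(s).\tag{3}$$

For $1\le i\le r$, the digits of *class $i$* are those with $j\equiv i\pmod r$. Let $c_i(\omega)$ and $J_i(\omega)$ be their contributions to $c(\omega)$ and $J(\omega)$, and let $C_i$ be the range of $c_i$. Since $r\ge2$, both $c_i$ and $J_i$ are strictly increasing functions of the sequence of digits of class $i$.

Fix $i$. A finite word $\tau$ specifies the first $|\tau|$ digits of class $i$. Write $c_\tau,J_\tau$ for their contributions, and $j=j(\tau)=i+r|\tau|$ for the next position. With $\theta=1/(2^r-1)\le1/3$, the bounded gaps of $C_i$ are

$$(a_\tau,a_\tau')=\big(c_\tau+\theta2^{-j},\ c_\tau+2^{-j}\big).$$

Their endpoints have the digits $\tau0111\cdots$ and $\tau1000\cdots$. We call $j$ the *rank* of the gap.

**Lemma 3.3.1.** *There are nonnegative functions $W_i,U_i\in C^{N-1}(\mathbb R^m)$ such that:*

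(i) *$W_i(y)<c_i(\omega)$ implies $U_i(y)\le J_i(\omega)$;*

(ii) *the image of $[0,1]^m$ under $(W_i,U_i)$ contains every point $(c_i(\omega),J_i(\omega))$ and every segment $[a_\tau,a'_\tau]\times\{J_\tau+\eta_{j(\tau)}\}$.*

*Proof.* Choose $\varrho\in(0,1)$ with $\varrho^{N-1}>2^{-1/m}$, and put $\lambda=\varrho\,2^{-1/m}$. Then

$$2^{-r}\lambda^{-(N-1)}<1.\tag{4}$$

Start with $B_\emptyset=[0,1]^m$. Cut $B_\tau$ into two halves, taking the coordinate directions in cyclic order as $|\tau|$ increases. Shrink each half about its centre by the factor $\varrho$ to obtain $B_{\tau0}$ and $B_{\tau1}$. All sides of $B_\tau$ have length at least $\lambda^{|\tau|}/2$.

By rescaling one fixed function, choose smooth functions $\chi_\tau:\mathbb R^m\to[0,1]$, equal to $1$ on $B_{\tau1}$ and supported in the interior of the half containing it. Put

$$\beta_1(t)=\theta\sigma(3t)+(1-\theta)\sigma(3t-2),\qquad\beta_2(t)=\sigma(3t-1).$$

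On $[0,1]$, the curve $(\beta_1,\beta_2)$ traces the broken line through $(0,0)$, $(\theta,0)$, $(\theta,1)$ and $(1,1)$. Define

$$W_i=\sum_\tau2^{-j(\tau)}\,\beta_1\circ\chi_\tau,\qquad U_i=\sum_\tau\eta_{j(\tau)}\,\beta_2\circ\chi_\tau.$$

The terms with $|\tau|=p$ have disjoint supports and $C^{N-1}$ norms $O(2^{-rp}\lambda^{-(N-1)p})$. By (4), both series converge in $C^{N-1}$.

Outside the cube both functions vanish. If $y$ lies in an infinite nested sequence of boxes, its image is $(c_i(\omega),J_i(\omega))$ for the corresponding digits. Every other $y$ in the cube lies in a last box $B_\tau$, and its image is

$$\big(c_\tau+2^{-j}\beta_1(t),\ J_\tau+\eta_j\beta_2(t)\big),\qquad t=\chi_\tau(y).\tag{5}$$

Every $t\in[0,1)$ occurs in this way, and the point for $t=1$ comes from the digits $\tau1000\cdots$. This proves (ii).

By monotonicity, it suffices to check (i) at the points (5). If $W_i(y)<c_i(\omega)$, then $c_i(\omega)>c_\tau$, so $J_i(\omega)\ge J_\tau$. This is enough when $\beta_2(t)=0$. When $\beta_2(t)>0$, we have $\beta_1(t)\ge\theta$, so $c_i(\omega)>a_\tau$. Then $c_i(\omega)\ge a'_\tau$, and $J_i(\omega)\ge J_\tau+\eta_j$. ∎

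### 3.4. *Construction for the Upper Level Problems*

Put $\kappa=1/(2r)$ and $\Delta_j=\eta_j-\sum_{p\ge1}\eta_{j+pr}>0$. Summing over the gaps of $C_i$, define

$$\Theta_i(b)=\sum_\tau\Delta_{j(\tau)}\ \sigma\!\left(\frac{b-a_\tau}{\kappa\,2^{-j(\tau)}}\right).$$

This function is $C^\infty$, because $\eta_j$ decreases faster than any exponential. It is nondecreasing, vanishes for $b\le0$, and is constant on each $[a_\tau+\kappa2^{-j},a'_\tau]$.

The range of $J_i$ is a compact null set with least element $0$. Its gaps have the lengths $\Delta_{j(\tau)}$ and are ordered like those of $C_i$. Consequently,

$$\Theta_i(c_i(\omega))=J_i(\omega).\tag{6}$$

Let $\mu=4^{-r}$ and $X=[-\mu,\mu]^n$, and write $x_r=-(x_1+\dots+x_n)$. Take $r$ disjoint unit cubes in $\mathbb R^m$ and translate $W_i,U_i$ to the $i$th cube. Choose smooth functions $\zeta_i,\zeta_i^*$ with values in $[0,1]$ such that $\zeta_i^*=1$ on the $i$th cube, $\zeta_i=1$ on the support of $\zeta_i^*$, and the $\zeta_i$ have disjoint compact supports. Let $Y$ be a box containing these supports in its interior. Define

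$$\varphi(x,y)=r\sum_{i=1}^r\zeta_i(y)\big(x_i+W_i(y)\big),$$

$$F(x,y)=\sum_{i=1}^r\zeta_i^*(y)\Big[U_i(y)+\sum_{l\ne i}\Theta_l\big(W_i(y)+x_i-x_l\big)\Big].$$

Both functions are $C^{N-1}$.

**Proposition 3.4.1.** *For $0<s<\mu$,*

$$\inf_{x\in X}\ \sup_{y:\,\varphi(x,y)<s}F(x,y)=J^-(s),\qquad\inf_{x\in X}\ \sup_{y:\,\varphi(x,y)\le s}F(x,y)=J^+(s).$$

*Proof.* Denote the two left sides by $\tilde R(s)$ and $R(s)$. Since $R(s')\le\tilde R(s)$ for $s'<s$, by (3) it is enough to prove $\tilde R\le J^-$ and $R\ge J^+$.

Given $x$, put $b_i=s/r-x_i$, so that $\sum_ib_i=s$. Wherever $\zeta_i^*(y)\ne0$,

$$\varphi(x,y)-s=r\big(W_i(y)-b_i\big),\qquad W_i(y)+x_i-x_l=b_l+W_i(y)-b_i.\tag{7}$$

*Upper bound.* Let $c(\omega)=s$ and choose $x_i=s/r-c_i(\omega)$. These $r$ numbers lie in $[-s,s]$ and have sum zero, so they define a point of $X$ with $b_i=c_i(\omega)$. Suppose that $\varphi(x,y)<s$. If $\zeta_i^*(y)\ne0$, then $W_i(y)<c_i(\omega)$, and Lemma 3.3.1(i), (6) and (7) give $F(x,y)\le J(\omega)$. If all $\zeta_i^*(y)$ vanish, then $F(x,y)=0$. Thus $\tilde R(s)\le J^-(s)$.

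*Lower bound.* Let $x\in X$ be arbitrary. For every $l$,

$$b_l\le r\mu<2^{-r}<\max C_l.$$

Call $l$ *shallow* if $a_\tau\le b_l<a_\tau+\kappa2^{-j(\tau)}$ for a gap of $C_l$. We construct a sequence $\omega$ class by class. If $l$ is not shallow, take the digits of the least point of $C_l$ that is at least $b_l$. For these indices,

$$c_l(\omega)\ge b_l,\qquad\Theta_l(b_l)=J_l(\omega).$$

*First case: some index is shallow.* Let $i$ be the shallow index whose gap has the least rank $j$. For class $i$, take the digits of the right endpoint of its gap. For every other shallow $l$, take those of the left endpoint, so that $\Theta_l(b_l)\ge J_l(\omega)$.

By Lemma 3.3.1(ii), some $y$ in the $i$th cube satisfies $W_i(y)=b_i$ and $U_i(y)=J_i(\omega)$. By (7), $\varphi(x,y)=s$ and $F(x,y)\ge J(\omega)$. Moreover,

$$c(\omega)-s=\sum_l\big(c_l(\omega)-b_l\big)\ge(1-\theta-\kappa)2^{-j}-(r-1)\kappa2^{-j}\ge\tfrac16\,2^{-j}>0.$$

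Hence $J(\omega)\ge J^+(s)$.

*Second case: no index is shallow.* Choose $i$ with $b_i>0$. Then $b_i$ lies in $C_i$ or in a bounded gap of it. Lemma 3.3.1(ii) again gives $y$ with $\varphi(x,y)=s$ and $F(x,y)=J(\omega)$.

Here $c(\omega)\ge s$. If equality holds, then $b_l=c_l(\omega)$ for all $l$. In that event $\omega$ cannot end in ones, since $b_i<\max C_i$ would then be the left endpoint of a gap and $i$ would be shallow. So $J(\omega)\ge J^+(s)$ in this case too. ∎

*Proof of Proposition* 3.1.1(ii) *and* (iii). Let $D\subset(0,1)$ be countable. In (iii), take for $D$ the set of jumps of the given function $V$.

We first move $D$ onto dyadic numbers by a classical argument (compare [6]). Put $\Phi_0(s)=(\max(s,0)/\mu)^N$, and enumerate $\Phi_0^{-1}(D)$ as $s_1,s_2,\dots$. Inductively choose smooth functions $\pi_j$, supported in $(0,\mu)$, vanishing at $s_1,\dots,s_{j-1}$ and with $C^j$ norm less than $2^{-j-1}$, such that $s_j+\sum_{l\le j}\pi_l(s_j)$ is dyadic.

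Then $\pi=\mathrm{id}+\sum_j\pi_j$ is an increasing $C^\infty$ diffeomorphism fixing $0$ and $\mu$. The function $\Phi=\Phi_0\circ\pi^{-1}$ is $C^{N-1}$, vanishes on $(-\infty,0]$ and is strictly increasing on $[0,+\infty)$. It maps $(0,\mu)$ onto $(0,1)$, and every point of $\Phi^{-1}(D)$ is dyadic.

For a continuous nondecreasing function $\Psi$, set

$$f_2=\Phi\circ\varphi,\qquad f_1=\Psi\circ F,\qquad g_1\equiv-1.$$

Since $\varphi(x,\cdot)$ vanishes near the boundary of $Y$, we have $v_2=0$. Proposition 3.4.1 gives

$$\tilde v_1(\Phi(s))=\Psi(J^-(s)),\qquad v_1(\Phi(s))=\Psi(J^+(s))\qquad(0<s<\mu).\tag{8}$$

For (ii), note that the open intervals $(J^-(s),J^+(s))$, with $s$ dyadic, are pairwise disjoint. Choose a $C^\infty$ function $\Psi$ whose derivative is positive on those with $\Phi(s)\in D$ and zero elsewhere. Then $f_1\in C^{N-1}$, and (8) gives $\mathcal D\cap(0,1)=D$.

For (iii), define

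$$\Psi(J^-(s))=V(\Phi(s)-),\qquad\Psi(J^+(s))=V(\Phi(s))\qquad(0<s<\mu).$$

This is consistent, because $V\circ\Phi$ is continuous at every nondyadic $s$. Add the values $V(0+)$ at $0$ and $V(1-)$ at $J^-(\mu)$. Then $\Psi$ is a nondecreasing function on a compact set.

By (3), a strictly increasing sequence in this set converges to some $J^-(s)$, and its values converge to $V(\Phi(s)-)$. Strictly decreasing sequences are treated in the same way, using the right continuity of $V$. Hence $\Psi$ is continuous. Extend it affinely across the bounded gaps and by constants outside. Now (8) gives $v_1=V$ on $(0,1)$. ∎

*Remark 3.4.1.* The follower constructed here is not claimed to be quasiconvex. We have not determined the smoothness threshold when $(Q)$ and quasiconvexity are imposed together.
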